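\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Flog}{F_{\log}}

\title{Private Summaries for Linear Classifiers and Marginals\\ Are Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private summary of a sample is published once and then used in place of the examples. With unlimited computation, polynomially many examples suffice for a differentially private summary that gives the loss of every linear classifier, or every marginal. Known hardness results either force the summary to be synthetic data or use queries built for cryptographic purposes. We prove hardness for these natural queries and for summaries of \emph{any} format. Under the Learning with Errors (LWE) assumption, no polynomial-time private summary gives the logistic loss of linear classifiers of polynomial norm, or even selects the better of two. If LWE is exponentially hard, the cost for norm $R$ and accuracy $1/R$ is $\exp(R^{1\pm o(1)})$, so polynomial approximation is nearly optimal. If LWE needs time $2^{n^{0.51}}$, the 0/1 loss cannot be released efficiently to any constant accuracy below $1/2$. If random noisy XOR equations are pseudorandom, no polynomial-time private summary of $\mathrm{poly}(d)$ records gives all marginals on $d$ attributes with vanishing error. All the lower bounds follow from one inequality, in which examples act as ciphertexts and queries as keys.
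\end{abstract}

\section{Introduction}

The question behind this paper is the following one:
\begin{itemize}
\item[] \textit{Can a sample be efficiently replaced by private data on which every linear classifier can still be assessed?}
\end{itemize}
By ``private'' we mean differentially private (DP, \cite{dmns}). Fitting one classifier privately is well understood \cite{cms}. Protecting the learner's input is more ambitious, because the recipient may then try any features, constraints and algorithms at no further cost in privacy. Nock, Patrini and Friedman \cite{npf} proposed Rademacher observations, or rados, for this role. These are sums of signed observations over subsets of the sample, and the complete set of rados determines the logistic loss of every linear classifier. One would like a short, private and efficiently computable object with the same property, whether it is made of rados or of anything else.

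There is no statistical obstacle: polynomially many examples suffice if exponential time is allowed \cite{blr,hr}. The same holds for marginals, the basic statistics of a table with $d$ binary attributes. Faster methods rest on polynomial approximation \cite{hrs,tuv,zmw}, and remain superpolynomial. For all marginals, they take time $\exp(\tilde O(\sqrt d))$ \cite{tuv}.

Three kinds of negative results are known. The first restricts the \emph{output}: private synthetic data is hard to generate, even for two-way marginals \cite{dnrrv,uv}. This says little about other formats, since two-way marginals are easily released as noisy counts. The second restricts the \emph{mechanism}, to statistical queries \cite{ghru} or to one round of local randomization \cite{df}. The third allows any mechanism and output, but its \emph{queries} run the decryption algorithm of a purpose-built traitor-tracing scheme \cite{dnrrv,ullman,kmuz}. In this last line, Kowalczyk, Malkin, Ullman and Wichs \cite{kmuw} need only one-way functions. Whether a natural family such as marginals is hard for arbitrary summaries is a long-standing question (see \cite{ullman,vadhan}), and we know of no earlier answer for marginals or linear classifiers.

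Our first contribution is an inequality that turns an encryption scheme with many equally good keys into a lower bound for private summaries. It needs security against the holder of a \emph{single} key, which is possible even when decryption is just an inner product. Our second contribution applies it to linear classifiers. Under lattice assumptions, the answer to the opening question is negative for the logistic loss and for the 0/1 loss. For the logistic loss at accuracy $1/R$, the lower bound is tight up to logarithmic factors in the exponent. Our last contribution is the hardness of releasing marginals.

In \S\ref{s:def} we define summaries, and \S\ref{s:trace} states the inequality. Linear classifiers are treated in \S\ref{s:lin} and marginals in \S\ref{s:marg}. All proofs are collected in an appendix, Section~\ref{s:proofs}.

\section{Summaries and supervised learning}\label{s:def}

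A sample $\cS$ consists of $m$ records from a domain $\cX$. A query is a function $f:\cX\to\mathbb R$, and $f(\cS)$ is its average over $\cS$. A randomized map $\cM$ is $(\varepsilon,\delta)$-DP if
\[
\Pr[\cM(\cS)\in O]\le e^{\varepsilon}\Pr[\cM(\cS')\in O]+\delta
\]
for all events $O$ and all samples $\cS,\cS'$ that differ in one record.

\begin{definition}
A \emph{release scheme} for a family $\cQ$ of queries is a pair $(\cM,\Eval)$. The mechanism $\cM$ maps $\cS\in\cX^m$ to a string, the \emph{summary}. The evaluator $\Eval$ maps a summary and the description of a query to a number. The scheme is $(\varepsilon,\delta)$-DP if $\cM$ is. It is \emph{$\alpha$-accurate} if
\[
\E\,\bigl|\Eval(\cM(\cS),f)-f(\cS)\bigr|\le\alpha\qquad\text{for all }\cS\in\cX^m,\ f\in\cQ.
\]
It has \emph{cost} $T$ if $\cM$ and $\Eval$ are randomized Boolean circuits of size at most $T$, inputs included.
\end{definition}

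In particular $T$ is at least $m$ and at least the dimension of a record. Numbers are rationals of polynomial bit length. Our reductions may draw random constants from any fixed distribution. This is harmless, since the constants can be fixed without decreasing a distinguishing advantage. Accuracy is required for each query separately and not for all at once, which makes the lower bounds stronger.

For linear classifiers, a record is an example $(x,y)$ with $x\in\mathbb R^d$ and $y\in\{-1,1\}$. With $\ell(v)=\log(1+e^{-v})$, the logistic loss is
\[
\Flog(\cS,\theta)=\frac1m\sum_{i=1}^m\ell(y_i\theta^\top x_i).
\]
We write $\cQ_{\log}(d,R)$ for these queries when $\|x\|_2\le1$ and $\|\theta\|_2\le R$. The rado with signature $\sigma\in\{-1,1\}^m$ is $\pi_\sigma=\frac12\sum_i(\sigma_i+y_i)x_i$, and it is shown in \cite{npf} that
\[
\Flog(\cS,\theta)=\log2+\frac1m\log\E_\sigma\exp(-\theta^\top\pi_\sigma).
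\]
A list of rados, perturbed or not, is therefore a summary whose evaluator is the empirical version of this formula. Sketches, coresets, noisy moments and trained generative models are summaries too.

\section{Tracing using keys}\label{s:trace}

Suppose that a sample mixes \emph{structured} records with \emph{background} records, and that any one of many keys tells the two kinds apart. An accurate summary lets a key holder count the structured records. Suppose also that the holder of one key cannot distinguish a structured record from a background record that happens to pass that key's test. Then an efficient summary must count these lucky background records as well. It must do so for a typical key, and the outcomes of so many tests identify a record.

\begin{definition}\label{d:key}
A \emph{key system} consists of a distribution $U$ on a finite set $\cU$, a jointly distributed secret $\omega$ and key $k$, a distribution $P_\omega$ on $\cU$ for each secret, and a distribution $U_k$ for each key, with density $p_k$ relative to $U$. Its parameters are:
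\begin{itemize}
\item[(i)] $B=\max_{k,u}p_k(u)$;
\item[(ii)] $\rho\ge0$, where $\rho^2=\E_{k,k'}\bigl|\E_{u\sim U}(p_k(u)-1)(p_{k'}(u)-1)\bigr|$ and the keys $k,k'$ are drawn independently given a common random $\omega$;
\item[(iii)] $\nu(s)$, the largest advantage with which a circuit of size $s$, given $(k,u_1,\dots,u_m)$, distinguishes records drawn i.i.d.\ from $P_\omega$ from records drawn i.i.d.\ from $U_k$.
\end{itemize}
A \emph{test} is a family of functions $\phi_k:\cU\to[0,1]$. Its \emph{gap} is
\[
\Delta=\E_{\omega,k}\bigl[\E_{P_\omega}\phi_k-\E_U\phi_k\bigr].
\]
It has \emph{weight} $W$ in $\cQ$ if there is a map $\iota:\cU\to\cX$ such that every $\phi_k$ equals $\sum_l c_{k,l}\,f_{k,l}\circ\iota$, with $f_{k,l}\in\cQ$ and $\sum_l|c_{k,l}|\le W$.
\end{definition}

This is a noisy variant of the hash proof systems of Cramer and Shoup \cite{cs}, close to the weak version in \cite{hlww}. Let $G\ge2$ bound the size of circuits that sample $U$, sample $U_k$ given $k$, compute $\iota$, and list the pairs $(c_{k,l},f_{k,l})$ given $k$.

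\begin{theorem}\label{t:trace}
There is an absolute constant $C_0$ such that the following holds. If a key system has a test with gap $\Delta$ and weight $W$ in $\cQ$, then every $\alpha$-accurate $(\varepsilon,\delta)$-DP scheme for $\cQ$ of cost $T$ satisfies
\begin{equation}\label{e:trace}
\Delta-2W\alpha\ \le\ m\,\bigl(2\nu+e^\varepsilon\rho+B\delta\bigr),\qquad\text{where }\nu=\nu\bigl((TG)^{C_0}\bigr).
\end{equation}
\end{theorem}

(Proved in Subsection~\ref{p:trace}.) The proof changes one record at a time, as in traitor tracing \cite{dnrrv,kmuw}, and ends with a correlation score, as in fingerprinting attacks \cite{buv,dssuv}. In traitor-tracing reductions the records are keys, so the mechanism holds $m$ of them and the encryption must resist that coalition. Here the mechanism holds no key and the evaluator holds one. The large number of keys is used only in the privacy argument, where computation plays no role.

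\section{Summaries and linear classifiers}\label{s:lin}

\subsection{Keys from noisy linear equations}\label{s:lwe}

Let $q$ be a prime, $\chi$ a distribution on $\Z_q$, and $2\le n\le N$. The problem $\mathrm{LWE}(n,N,q,\chi)$ is to distinguish $(A,As+e)$ from $(A,b)$, where $A\in\Z_q^{N\times n}$, $s\in\Z_q^n$ and $b\in\Z_q^N$ are uniform and $e\sim\chi^N$.

Our key system follows dual Regev encryption \cite{gpv}. Fix a nonempty set $\cK\subseteq\{0,1\}^N$ of vectors with first coordinate $1$. Fix also a random variable $\xi\in\Z_q$, the \emph{dither}. A noise vector $e$ is now a draw from $\chi^N$ with an independent copy of $\xi$ added to its first coordinate.
\begin{itemize}
\item The key $k$ is uniform in $\cK$. The secret $\omega\in\Z_q^{N\times(n-1)}$ has independent columns, uniform in $k^\perp=\{u:k^\top u=0\}$.
\item $U$ is uniform on $\Z_q^N$, and $P_\omega$ is the law of $\omega s+e$ for uniform $s\in\Z_q^{n-1}$.
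\item $U_k$ is the law of $e$ plus an independent uniform element of $k^\perp$.
\end{itemize}

\begin{lemma}\label{l:lwe}
This system has $B\le q\max_a\Pr[\xi=a]$ and $\rho^2\le q^n/|\cK|$. A circuit with advantage $\nu$ in Definition~\ref{d:key}(iii) yields a circuit, larger by $(mNq)^{O(1)}$ gates, with advantage at least $\nu/(2qm)$ against $\mathrm{LWE}(n,N,q,\chi)$.
\end{lemma}

(Proved in Subsection~\ref{p:lwe}.) The last claim is a form of the extended-LWE reduction of Alperin-Sheriff and Peikert \cite{ap}. For the rest of this section, $q$ is the least prime above $n^2$, $N=8n\lceil\log_2q\rceil$, and $\chi$ is a centered Gaussian of variance $n$ rounded to the nearest integer. Define
\[
\Lambda(n)=\min\bigl\{2^n,\ \text{the least $s$ such that a circuit of size $s$ has advantage $\ge1/s$ against LWE}\bigr\}.
\]
The \emph{LWE assumption} is $\Lambda(n)=n^{\omega(1)}$. These parameters are covered by Regev's quantum reduction from worst-case lattice problems \cite{regev}. The \emph{exponential LWE assumption} is $\Lambda(n)=2^{\Omega(n)}$, which agrees with the best known attacks. The next theorems are stated in terms of $\Lambda$, and in that form they are unconditional.

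\subsection{The logistic loss}

\begin{theorem}\label{t:log}
There are absolute constants $c,C>0$ such that the following holds. Let
\[
K=\min\bigl\{d,\ R,\ (R/\alpha)^{2/3}\bigr\}\ge C.
\]
Every $\alpha$-accurate $(1,c/m)$-DP scheme for $\cQ_{\log}(d,R)$, for any number $m$ of examples, has cost
\[
T\ \ge\ \Lambda\bigl(\lfloor cK/\log K\rfloor\bigr)^{1/C}.
\]
Thus $T=K^{\omega(1)}$ under the LWE assumption, and $T\ge\exp(\Omega(K/\log K))$ under its exponential version.
\end{theorem}

(Proved in Subsection~\ref{p:log}.) Without a bound on the cost, $m=\mathrm{poly}(d,R,1/\alpha)$ examples suffice, by the mechanism of \cite{blr} applied to a net. So no efficient way to select or perturb rados can protect whole examples and also preserve the logistic loss in general. This is consistent with \cite{npf}, whose guarantees concern a single protected feature, or the single classifier produced by boosting.

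A learner might only need to compare classifiers. That is hard as well.

\begin{corollary}\label{c:cmp}
Assume LWE and let $d=R$. There is no $(1,c/m)$-DP mechanism of size $\mathrm{poly}(R)$ whose summary lets a circuit of size $\mathrm{poly}(R)$, given any two classifiers of norm at most $R$, select one so that the expected logistic loss is within $1$ of the smaller of the two losses.
\end{corollary}

(Proved in Subsection~\ref{p:cmp}.) In the other direction, standard tools give the following bound. They are polynomial approximation \cite{tuv,zmw} and random features for dot-product kernels \cite{kk}.

\begin{lemma}\label{l:up}
For $R\ge1$ and $\alpha,\varepsilon\in(0,1]$ there is $E=\exp(O(R\log(2R/\alpha)))$ such that, for every $m\ge E/\varepsilon$, the family $\cQ_{\log}(d,R)$ has an $\alpha$-accurate $(\varepsilon,0)$-DP scheme that uses $O(mdE)$ arithmetic operations and random draws.
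\end{lemma}

(Proved in Subsection~\ref{p:up}.) Take $R\le d\le R^{O(1)}$ and $\alpha=R^{-a}$ for a constant $a\ge1/2$. Then $K=R$. Under exponential LWE, the cost of a private summary therefore lies between $\exp(\Omega(R/\log R))$ and $\exp(O(R\log R))$.

\subsection{The 0/1 loss}

The 0/1 loss of $\theta$ is the fraction of examples with $y\theta^\top x\le0$. Answering $1/2$ to every query has accuracy $1/2$. We show that no better constant can be achieved efficiently.

\begin{theorem}\label{t:01}
For every $\alpha<1/2$ there are $c,C>0$ such that, for all large $d$, every $\alpha$-accurate $(1,c/m)$-DP scheme for the 0/1 loss of linear classifiers on $\{0,1\}^d$ has cost
\[
T\ \ge\ \Lambda\left(\left\lfloor\frac{c\log^2d}{(\log\log d)^3}\right\rfloor\right)^{1/C}.
\]
This is superpolynomial in $d$ if $\Lambda(n)\ge2^{n^{0.51}}$ for all large $n$.
\end{theorem}

(Proved in Subsection~\ref{p:01}.) The proof writes decryption as a polynomial threshold function, an idea taken from hardness results for learning \cite{ks,daniely,tiegel}. The order of $\delta$ cannot be improved. Publishing each record with probability $\delta$ is $(0,\delta)$-DP and gives accuracy $O(1/\sqrt{\delta m})$.

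\section{From classifiers to marginals: hardness results}\label{s:marg}

A \emph{marginal} on $\{0,1\}^d$ is the indicator that a given set of attributes takes given values. It is \emph{$r$-way} if the set has size $r$. We give one result for all marginals at constant accuracy, and one for narrow marginals.

\subsection{All marginals}

A noisy $t$-XOR equation for $s\in\Z_2^n$ is a pair $(a,a^\top s+e)$. Here $a$ is uniform among the vectors of Hamming weight $t$, and the bit $e$ has bias $\E(-1)^e=\beta_0$.
\begin{itemize}
\item[(\textbf{XOR})] For every $c$ there are $t\ge3$ and $\beta_0\in(0,1)$ such that every polynomial-size circuit family has, for all large $n$, advantage less than $1/2$ in distinguishing $n^c$ independent equations for one uniform $s$ from $n^c$ equations with uniform right-hand sides.
\end{itemize}
Assumptions of this kind go back to \cite{feige,alek,abw}. The known polynomial-time attacks need about $n^{t/2}$ equations, whereas (\textbf{XOR}) only asks for the exponent to be unbounded.

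\begin{theorem}\label{t:marg}
Assume \textup{(\textbf{XOR})}. For every integer $c\ge1$ there is a constant $\alpha>0$ such that $\alpha$-accurate $(1,\alpha/m)$-DP schemes for the marginals on $\{0,1\}^d$ with $m\le d^c$ records have cost $d^{\omega(1)}$.

In particular, no scheme of polynomial cost has accuracy $o(1)$ and privacy $(1,o(1/m))$.
\end{theorem}

(Proved in Subsection~\ref{p:marg}.) A record holds noisy equations for many secrets, all with the same left-hand side. A key is the sum of a few of these secrets.

\subsection{Narrow marginals}

Learning parity with noise is LWE with $q=2$ and $\chi=\mathrm{Bernoulli}(1/4)$. Define $\Lambda_2(n)$ for this problem as we defined $\Lambda(n)$, allowing any number $N$ of rows. The best known attack takes time $2^{O(n/\log n)}$ \cite{bkw}, and the assumption $\Lambda_2(n)=2^{\omega(\sqrt n)}$ has been used in cryptography \cite{yz}.

\begin{theorem}\label{t:narrow}
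There is an absolute constant $C$ such that the following holds for large $d$. Let $2\le r\le\sqrt d$ and $\alpha=4^{-r}/8$. The cost $T$ of every $\alpha$-accurate $(1,\alpha/m)$-DP scheme for $r$-way marginals on $\{0,1\}^d$ satisfies
\[
(2^rT)^C\ \ge\ \Lambda_2\bigl(\lfloor(r-1)(\log_2d)/16\rfloor\bigr).
\]
\end{theorem}

(Proved in Subsection~\ref{p:narrow}.) If $\Lambda_2(n)=2^{\omega(\sqrt n)}$, then marginals on just $\lceil\log_2d\rceil$ attributes already require superpolynomial cost at inverse-polynomial accuracy.

\section{Conclusion}

Under the stated assumptions, private summaries for linear classifiers and for marginals exist, but they cannot be both computed and read in polynomial time. Changing the format of the summary does not help.

Three questions remain. In Theorem~\ref{t:marg} the accuracy depends on the exponent $c$, and we do not rule out an efficient scheme for marginals at one fixed accuracy such as $0.01$. For the logistic loss at constant accuracy, our exponents are $R^{2/3}$ and $R$, up to logarithms. Finally, our argument needs keys that the mechanism cannot enumerate, so it does not apply when the mechanism has time to read the whole list of queries.

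\section{Appendix --- Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:trace}}\label{p:trace}

We apply $\iota$ to each record, and so regard $\cM$ as an $(\varepsilon,\delta)$-DP mechanism on $\cU^m$. For a summary $o$ and a key $k$, clip $\sum_lc_{k,l}\Eval(o,f_{k,l})$ to $[0,1]$, and let $D(o,k)$ be the mean of the result over the coins of $\Eval$. Since $\phi_k(\cS)\in[0,1]$, clipping does not increase the error. Hence, for all $\cS$ and $k$,
\begin{equation}\label{e:acc}
\bigl|\E D(\cM(\cS),k)-\phi_k(\cS)\bigr|\le W\alpha.
\end{equation}
Consider three kinds of samples, with records independent given $(\omega,k)$:
\[
\cS_j\sim P_\omega^{\,j}\times U^{m-j},\qquad
\cS_j'\sim P_\omega^{\,j-1}\times U_k\times U^{m-j},\qquad
\cS_j''\sim U_k^{\,j}\times U^{m-j}.
\]
Let $g_j,g_j',g_j''$ be the corresponding values of $\E D(\cM(\cdot),k)$. By \eqref{e:acc},
\begin{equation}\label{e:ends}
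g_m-g_0\ge\Delta-2W\alpha.
\end{equation}
Fix $j\in\{1,\dots,m\}$. We bound $g_j-g_j'$ using efficiency, and $g_j'-g_{j-1}$ using privacy.

\paragraph{Efficiency.} Given $(k,u_1,\dots,u_m)$, a circuit of size $(TG)^{C_0}$ can keep the first $j$ records, redraw the others from $U$, compute a summary $o$, and accept with probability $D(o,k)$. This shows $|g_j-g_j''|\le\nu$. A second circuit keeps the first $j-1$ records, draws the $j$-th from $U_k$, and draws the others from $U$. This shows $|g_j'-g_j''|\le\nu$. Therefore
\begin{equation}\label{e:eff}
g_j-g_j'\le2\nu.
\end{equation}

\paragraph{Privacy.} Let $u\sim U$ be the $j$-th record of $\cS_{j-1}$, and let $o=\cM(\cS_{j-1})$. The law of $\cS_j'$ is that of $\cS_{j-1}$ reweighted by $p_k(u)$. Given $\omega$, the pair $(o,u)$ is independent of $k$. Thus
\[
g_j'-g_{j-1}=\E\bigl[D(o,k)(p_k(u)-1)\bigr]=\E\,\Phi_\omega(o,u),
\quad\text{where }\Phi_\omega(o,u)=\E_{k\mid\omega}\bigl[D(o,k)(p_k(u)-1)\bigr].
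\]
We have $|\Phi_\omega|\le B$, because $0\le p_k\le B$ and $B\ge1$. Let $o'$ be the summary of $\cS_{j-1}$ after its $j$-th record is replaced by a fixed element of $\cU$. Condition on $\omega$ and $\cS_{j-1}$, apply the definition of DP to the events $\{|\Phi_\omega(\cdot,u)|>z\}$, and integrate over $z\in[0,B]$. This gives
\[
\E|\Phi_\omega(o,u)|\le e^\varepsilon\,\E|\Phi_\omega(o',u)|+B\delta.
\]
Now $u$ is independent of $(\omega,o')$. Expanding the square and using $0\le D\le1$,
\[
\E\,\Phi_\omega(o',u)^2
=\E_{\omega,o'}\E_{k,k'\mid\omega}\Bigl[D(o',k)D(o',k')\,\E_U(p_k-1)(p_{k'}-1)\Bigr]\le\rho^2.
\]
So $g_j'-g_{j-1}\le e^\varepsilon\rho+B\delta$. Add \eqref{e:eff}, sum over $j$, and compare with \eqref{e:ends}. \qed

\subsection{Proof of Lemma \ref{l:lwe}}\label{p:lwe}

The density of $U_k$ is $p_k(u)=q\Pr_e[k^\top e=k^\top u]$. Since $k_1=1$, the dither is an independent summand of $k^\top e$. This gives the bound on $B$, and in particular $B\le q$.

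Two distinct keys are linearly independent, as both have first coordinate $1$. Under $U$, the variables $k^\top u$ and $k'^\top u$ are then independent, so $p_k$ and $p_{k'}$ are uncorrelated. Also $\E_U(p_k-1)^2\le B\le q$. Hence $\rho^2\le q\Pr[k=k']$.

Let $\cK_\omega=\{k\in\cK:k^\top\omega=0\}$. Every pair $(\omega,k)$ with $k\in\cK_\omega$ has the same probability, $|\cK|^{-1}q^{-(N-1)(n-1)}$. So $k$ is uniform in $\cK_\omega$ given $\omega$, and
\[
\Pr[k=k']=\sum_{\omega:\,\cK_\omega\ne\emptyset}\frac{|\cK_\omega|}{|\cK|\,q^{(N-1)(n-1)}}\cdot\frac1{|\cK_\omega|}\le\frac{q^{n-1}}{|\cK|}.
\]
This proves the bound on $\rho$.

For the last claim, note that $P_\omega$ and $U_k$ can both be sampled given $(k,\omega)$. A hybrid argument over the $m$ records gives a circuit that, on input $(k,\omega,u)$, distinguishes $u\sim P_\omega$ from $u\sim U_k$ with advantage at least $\nu/m$.

Let $(A,b)$ be an LWE challenge. Draw $k\in\cK$ uniformly, and add a dither to the first coordinate of $b$. If $k^\top A=0$, reject. This happens with probability $q^{-n}\le1/2$ for every $k$. Otherwise compute, from $k^\top A$ alone, an invertible matrix $H$ with $k^\top AH=(0,\dots,0,1)$. Write $AH=(\omega\mid a)$ and run the circuit on $(k,\omega,b)$. Given $k$ and $k^\top A$, the columns of $\omega$ are uniform in $k^\perp$, the vector $a$ is uniform subject to $k^\top a=1$, and all of these are independent. So $(\omega,k)$ has the law required by the key system.

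For $\tau\in\Z_q$, let $U_{k,\tau}$ be the law of $e$ plus a uniform solution $v$ of $k^\top v=\tau$. Thus $U_{k,0}=U_k$. If the challenge is uniform, the law of $b$ given $(k,\omega)$ is
\[
U=\frac1qU_k+\frac1q\sum_{\tau\ne0}U_{k,\tau}.
\]
In the other case, $b=\omega s+\tau a+e$ with $(s,\tau)$ uniform. For $\tau\ne0$, the vector $\omega s+\tau a$ is a uniform solution of $k^\top v=\tau$, whatever $\omega$ and $s$ are. The law of $b$ given $(k,\omega)$ is then
\[
\frac1qP_\omega+\frac1q\sum_{\tau\ne0}U_{k,\tau}.
\]
The two laws differ by $(P_\omega-U_k)/q$. The advantage is therefore at least $(1-q^{-n})\nu/(qm)$. \qed

\subsection{Proof of Theorem \ref{t:log}}\label{p:log}

We first fix the key system, which will also serve for Theorem~\ref{t:01}. Let $\eta\in(0,1/8]$ be a rational constant. Take $q,N,\chi$ as in the definition of $\Lambda(n)$, let $\cK=\{1\}\times\{0,1\}^{N-1}$, and let $\xi$ be uniform on the integers in $[-\eta q,\eta q]$. Lemma~\ref{l:lwe} gives
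\begin{equation}\label{e:par}
B\le1/\eta,\qquad\rho\le q^{-3n}.
\end{equation}
For $u\in\Z_q^N$, let $\bar u\in[-\frac12,\frac12]^N$ be its centered representative divided by $q$. Put
\[
z=k^\top\bar u\in\mathbb R,\qquad L=\lceil\sqrt N/\eta\rceil.
\]

\begin{lemma}\label{l:pos}
If $u\sim U$, then $z$ modulo $1$ is uniform on the multiples of $1/q$. If $u\sim P_\omega$ and $n$ is large, then with probability at least $1-\eta$ over $(\omega,k,u)$ there is an integer $j$ with $|j|\le L$ and $|z-j|\le2\eta$.
\end{lemma}

\begin{proof}
The first claim holds because $k\ne0$. Under $U$, the coordinates of $\bar u$ are independent, centered and of variance at most $1/12$. So $\Pr_U[|z|>L]\le\eta^2/12$, and $\Pr_{U_k}[|z|>L]\le\eta/12$ by \eqref{e:par}. Given $k$ and $s\ne0$, the vector $\omega s$ is uniform in $k^\perp$. Hence, for $u=\omega s+e$, we have $\Pr[|z|>L]\le\eta/12+q^{1-n}$.

Moreover $z\equiv(\xi+\sum_ik_ie_i')/q$ modulo $1$, where the $e_i'$ are the rounded Gaussians. These are independent and centered, with variance at most $2n$. By Chebyshev's inequality, $|\sum_ik_ie_i'|>\eta q$ has probability at most $2nN/(\eta q)^2=o(1)$. Outside the two bad events, the integer nearest to $z$ has the required properties.
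\end{proof}

Now let $\eta=1/50$ and $n=\lfloor cK/\log K\rfloor$, so that $N=O(cK)$. We choose $c$ small and then $C$ large, which makes $n$ large.

\paragraph{The test.} Consider the sawtooth function
\[
\Gamma(z)=\sum_{|j|\le L}(1-2|z-j|)_+
=2\sum_{|j|\le L}\Bigl[(j-\tfrac12-z)_+-2(j-z)_++(j+\tfrac12-z)_+\Bigr].
\]
It is $2$-Lipschitz, and $0\le\Gamma(z)\le1-2\,\mathrm{dist}(z,\Z)$. By Lemma~\ref{l:pos}, its mean is at least $(1-\eta)(1-4\eta)\ge0.9$ when $u\sim P_\omega$, and at most $\frac12+\frac1{2q^2}$ when $u\sim U$.

Let $Y$ be a standard logistic variable. Then $\E(Y-v)_+=\ell(v)$ and $\E|Y|=2\log2$. Set $\lambda=\max\{60,\lceil128(2L+1)\alpha\rceil\}$, and define
\begin{equation}\label{e:phi}
\phi_k(u)=\E_Y\Gamma(z-Y/\lambda)
=\frac2\lambda\sum_{|j|\le L}\Bigl[\ell\bigl(\lambda(z-j+\tfrac12)\bigr)-2\ell\bigl(\lambda(z-j)\bigr)+\ell\bigl(\lambda(z-j-\tfrac12)\bigr)\Bigr].
\end{equation}
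This function takes values in $[0,1]$ and is within $2\E|Y|/\lambda\le1/20$ of $\Gamma(z)$. Its gap is therefore $\Delta\ge1/4$.

\paragraph{The examples and classifiers.} Let $h=\lceil\sqrt N\rceil$. Map $u$ to the example with label $+1$ and observation $x=(\frac12,\bar u/h,0,\dots,0)$, which has norm at most $1$. For $|b|\le L+\frac12$, the classifier $\theta=\lambda(-2b,hk,0,\dots,0)$ satisfies
\[
\theta^\top x=\lambda(z-b),\qquad\|\theta\|_2=O(\lambda N)=O(N+\alpha N^{3/2}).
\]
By the definition of $K$, for small $c$ we have $N+1\le d$ and $\|\theta\|_2\le R$. So \eqref{e:phi} shows that the test has weight $W=8(2L+1)/\lambda$ in $\cQ_{\log}(d,R)$. In particular $2W\alpha\le1/8$. Also $G\le T^{O(1)}$.

\paragraph{The bound.} If $m\ge2^n$, then $T\ge\Lambda(n)$ and we are done. Otherwise \eqref{e:par} gives $me\rho\le1/32$. It also gives $mB\delta\le50c\le1/32$. Inequality \eqref{e:trace} then forces $\nu\ge1/(32m)$. By Lemma~\ref{l:lwe}, some circuit of size $T^{O(1)}$ has advantage at least $1/(64qm^2)\ge T^{-O(1)}$ against LWE. Hence $\Lambda(n)\le T^C$. \qed

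\subsection{Proof of Corollary \ref{c:cmp}}\label{p:cmp}

The proof of Theorem~\ref{t:log} uses accuracy only on samples in which every example has label $+1$ and first coordinate $\frac12$. On such a sample, the classifier $\theta_v=(-2v,0,\dots,0)$ has loss $\ell(-v)\in[v,v+1]$, for each integer $0\le v\le R/2$.

Let $\|\theta\|_2\le R/4$ and $Z=\Flog(\cS,\theta)\le R/4+1$. For large $R$, the number of these integers $v$ with $\ell(-v)<Z$ is within $1$ of $Z$. Estimate $Z$ by the number of $v$ for which the circuit selects $\theta_v$ over $\theta$. A wrong selection at $v$ has probability at most $\min\{1,1/|\ell(-v)-Z|\}$, and these bounds sum to $O(\log R)$.

On the samples in question, this is an $O(\log R)$-accurate scheme for $\cQ_{\log}(R,R/4)$ of polynomial cost. It contradicts the bound of Theorem~\ref{t:log} with $K=\Theta((R/\log R)^{2/3})$. \qed

\subsection{Proof of Lemma \ref{l:up}}\label{p:up}

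We use Bernstein's theorem \cite[Theorem 8.1]{tref}. If a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$, then its $j$-th Chebyshev coefficient is at most $2M\varrho^{-j}$ in absolute value.

Take $\varrho=1+1/R$. Inside the ellipse, $|Rz|\le2R$ and $|\mathrm{Im}(Rz)|\le1$. So $e^{-Rz}$ has positive real part, and $\ell(Rz)$ is analytic and bounded by $2R+3\le5R$. Truncating its Chebyshev series at degree $J=O(R\log(2R/\alpha))$ gives a polynomial $\sum_{j\le J}c_jz^j$ within $10R^2\varrho^{-J}\le\alpha/4$ of $\ell(Rz)$ on $[-1,1]$. The coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$, so $\sum_j|c_j|\le V:=15R\,3^J$.

Draw $g_1,\dots,g_J$ independently and uniformly in $\{-1,1\}^d$, and put $Y_j(v)=\prod_{l\le j}g_l^\top v$. For $v,v'$ in the unit ball,
\[
\E Y_j(v)Y_j(v')=(v^\top v')^j,\qquad\E Y_j(v)^2\le1,\qquad\E Y_j(v)^4\le3^j.
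\]
Let $\bar Y_j$ be $Y_j$ clipped to $[-H,H]$, where $H=4V3^{J/2}/\alpha$. Since $|Y_j-\bar Y_j|\le Y_j^2/H$, the Cauchy--Schwarz inequality gives $|\E\bar Y_j(v)Y_j(v')-(v^\top v')^j|\le\alpha/(4V)$.

The mechanism makes $I=\lceil(8VH/\alpha)^2\rceil$ independent repetitions. In each, it publishes the vectors $g_l$ and the numbers
\[
\mu_j=\frac1m\sum_i\bar Y_j(y_ix_i)+\mathrm{Laplace}(H),\qquad0\le j\le J.
\]
The total $\ell_1$-sensitivity is at most $2HI(J+1)/m$. So this is $(\varepsilon,0)$-DP when $m\ge2I(J+1)/\varepsilon$ \cite{dmns}.

The evaluator averages $\sum_jc_j\mu_jY_j(\theta/R)$ over the repetitions. Its bias is at most $\alpha/2$. As $\E[\mu_j^2Y_j(\theta/R)^2]\le3H^2$, its standard deviation is at most $2VH/\sqrt I\le\alpha/4$. Finally $I(J+1)=\exp(O(R\log(2R/\alpha)))$. \qed

\subsection{Proof of Theorem \ref{t:01}}\label{p:01}

Use the key system of Subsection~\ref{p:log}, with a rational $0<\eta\le(1-2\alpha)/9$ and with $n=\lfloor c\log^2d/(\log\log d)^3\rfloor$. Define
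\[
\Pi(z)=\prod_{|j|\le L}\bigl((z-j)^2-4\eta^2\bigr),\qquad\phi_k(u)=\mathbf 1[\Pi(k^\top\bar u)\le0].
\]
At most one factor is nonpositive. So $\phi_k(u)=1$ exactly when $z$ is within $2\eta$ of an integer $j$ with $|j|\le L$. By Lemma~\ref{l:pos}, the gap is $\Delta\ge(1-\eta)-(4\eta+1/q)\ge1-6\eta$.

The polynomial $\Pi$ has degree $J=4L+2$. Let $\iota(u)$ have label $+1$, and let its observation list the bits
\[
\mathbf 1[u_{i_1}=v_1,\dots,u_{i_J}=v_J],\qquad i_1,\dots,i_J\in\{1,\dots,N\},\quad v_1,\dots,v_J\in\Z_q.
\]
There are $(Nq)^J=\exp(O_\eta(\sqrt n\log^{3/2}n))$ such bits. For small $c$ this is at most $d$, and we pad with zeros.

Every monomial of $\Pi(k^\top\bar u)$, including the constant one, depends on at most $J$ coordinates of $u$. It is therefore a linear combination of these bits, with coefficients computable in time $d^{O(1)}$. So $\phi_k$ is the 0/1 loss of a single linear classifier. Thus $W=1$ and $\Delta-2W\alpha\ge3\eta$.

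As before we may assume $m<2^n$, and then $me\rho\le\eta$ for large $d$. Taking $c\le\eta^2$ gives $mB\delta\le\eta$. By \eqref{e:trace}, $\nu\ge\eta/(2m)$. Lemma~\ref{l:lwe} now gives $\Lambda(n)\le T^C$. \qed

\subsection{Proof of Theorem \ref{t:marg}}\label{p:marg}

Take $t$ and $\beta_0$ from (\textbf{XOR}) for the exponent $3c+8$. Set
\[
r=2c+4,\qquad\beta=(\beta_0/2)^r,\qquad\alpha=\beta^r2^{-(t+r+2)},\qquad n=\lfloor d/(t+1)\rfloor.
\]
For large $d$ we have $m\le d^c\le n^{c+1}$.

\paragraph{The key system.} A record is a pair $(a,b)$ of vectors in $\Z_2^n$, where $a$ has weight $t$. Under $U$ it is uniform. The secret $\omega=(s_1,\dots,s_n)$ consists of independent uniform vectors in $\Z_2^n$. Under $P_\omega$, the vector $a$ is uniform and $b_l=a^\top s_l+e_l$, where the bits $e_l$ are independent with bias $\beta$. A key is $k=(I,\sigma)$, where $I$ is a uniform $r$-subset of $\{1,\dots,n\}$ and $\sigma=\sum_{l\in I}s_l$. Put
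\[
\psi_k(a,b)=(-1)^{a^\top\sigma+\sum_{l\in I}b_l},\qquad p_k=1+\beta^r\psi_k,\qquad\phi_k=\frac{1+\psi_k}2.
\]
Then $B\le2$ and $\Delta=\beta^r/2$. Keys with different sets $I$ have orthogonal functions $\psi_k$ under $U$. Hence $\rho^2\le1/\binom nr$, and $m\rho=O(1/n)$.

\paragraph{The weight.} Let $a_{(1)}<\dots<a_{(t)}$ be the positions of the ones in $a$. The map $\iota$ writes each $a_{(i)}$ as an indicator vector of length $n$, appends $b$, and pads with zeros. For a bit $v$, the event $\sigma_{a_{(i)}}=v$ says that the $i$-th indicator vector vanishes at every position where $\sigma$ differs from $v$. So fixing the $t$ bits $\sigma_{a_{(i)}}$ and the $r$ bits $(b_l)_{l\in I}$ defines a marginal. The test $\phi_k$ is the sum of the $2^{t+r-1}$ such marginals of even parity. Hence $2W\alpha=\beta^r/4$.

Suppose that schemes as in the theorem have polynomial cost for infinitely many $d$. We have $mB\delta\le2\alpha\le\beta^r/16$. For large $d$ among these, inequality \eqref{e:trace} gives a polynomial-size circuit with advantage
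\begin{equation}\label{e:nux}
\nu\ge\beta^r/(16m)
\end{equation}
in Definition~\ref{d:key}(iii). We turn it into an attack on (\textbf{XOR}).

\paragraph{Splitting the noise.} A key reveals the parity of $r$ noise bits, so the reduction has to produce this parity. Let $e_1,\dots,e_r$ be independent with bias $\beta$, and let $\pi$ be their sum. The vector $(e_1,\dots,e_{r-1},\pi)$ is an invertible linear image of $(e_1,\dots,e_r)$. So each of its nontrivial characters has mean in $[0,\beta]$.

Divide each such mean by $\beta_0^j$, where $j$ is the number of the first $r-1$ coordinates that occur in the character. The resulting numbers are nonnegative and sum to at most $2^r\beta\beta_0^{-r}=1$. By Fourier inversion, they are the nontrivial character means of a probability distribution $Q$ on $\Z_2^r$. Draw $(e_1',\dots,e_{r-1}',\pi)$ from $Q$, and add independent bits of bias $\beta_0$ to the first $r-1$ coordinates. By construction, the result has the law of $(e_1,\dots,e_{r-1},\pi)$.

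\paragraph{The reduction.} Choose $I$ and $\sigma$ uniformly, and let $l^*=\max I$. In the key system, $\sigma$ and $(s_l)_{l\ne l^*}$ are indeed independent and uniform given $I$. Suppose we receive $m$ rows $(a,(b_l^0)_{l\ne l^*})$, in one of two cases. Either $b^0_l=a^\top s_l+e_l^0$, with independent uniform secrets and independent noise of bias $\beta_0$, or all the bits $b_l^0$ are uniform. For each row, draw $((e_l')_{l\in I\setminus\{l^*\}},\pi)$ from $Q$, and draw independent bits $e_l'$ of bias $\beta/\beta_0$ for $l\notin I$. Set
\[
b_l=b_l^0+e_l'\quad(l\ne l^*),\qquad b_{l^*}=a^\top\sigma+\sum_{l\in I\setminus\{l^*\}}b_l+\pi.
\]
In the first case the records $(a,b)$ are i.i.d.\ from $P_\omega$, where $s_{l^*}=\sigma+\sum_{l\in I\setminus\{l^*\}}s_l$. In the second case, the bits $(b_l)_{l\ne l^*}$ are uniform and independent of $\pi$, which has bias $\beta^r$. The records are then i.i.d.\ from $U_k$.

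The two cases are thus distinguished with advantage $\nu$. Apply a hybrid argument to the $n-1$ columns, noting that any column can be generated from the vectors $a$ and a fresh secret. By \eqref{e:nux}, we obtain a polynomial-size circuit that distinguishes $m$ equations for one secret from uniform ones, with advantage at least $\nu/n\ge n^{-(c+3)}$.

Finally, given $n^{3c+8}$ equations, form $n^{2c+7}$ disjoint batches of size $m$. In each batch, add $a^\top s'$ to the right-hand sides, for a fresh uniform $s'$. In both cases the batches become independent instances. Run the circuit on each, and compare the acceptance frequency with the midpoint of its two possible means. By Hoeffding's inequality, this errs with probability $e^{-\Omega(n)}$, which contradicts (\textbf{XOR}).

The last sentence of the theorem follows because a scheme of polynomial cost has $m\le d^c$ for some $c$. \qed

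\subsection{Proof of Theorem \ref{t:narrow}}\label{p:narrow}

Use the system of Subsection~\ref{s:lwe} with $q=2$, $N=d$, $\chi=\mathrm{Bernoulli}(1/4)$, $\xi=0$ and $n=\lfloor(r-1)(\log_2d)/16\rfloor$. Let $\cK$ consist of the vectors of weight $r$ with first coordinate $1$. Then
\[
|\cK|=\binom{d-1}{r-1}\ge(d/r)^{r-1}\ge2^{8n},
\]
so Lemma~\ref{l:lwe} gives $B\le2$ and $\rho\le2^{-3n}$.

The test $\phi_k(u)=\mathbf 1[k^\top u=0]$ is a sum of $W=2^{r-1}$ marginals, each of them $r$-way. Under $P_\omega$ we have $k^\top u=k^\top e$, which has bias $2^{-r}$. So $\Delta=2^{-r}/2$.

We may assume $m<2^n$. For large $d$, each of $2W\alpha$, $mB\delta$ and $me\rho$ is then at most $2^{-r}/8$. By \eqref{e:trace}, $\nu\ge2^{-r}/(16m)$. Since $G\le(2^rd)^{O(1)}$, Lemma~\ref{l:lwe} gives a circuit of size $(2^rT)^{O(1)}$ with advantage at least $2^{-r}/(64m^2)$ against learning parity with noise. Hence $\Lambda_2(n)\le(2^rT)^C$. \qed

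\end{document}
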